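# Learning the Bayes-Optimal Policy for Bandit Feedback in Non-stationary Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In the usual model of abruptly switching bandits, each arm changes its mean at its own hazard rate. The number of change-points $K_T$ then grows linearly with the horizon $T$, and so does the familiar bound $\sqrt{AK_TT}$ for $A$ arms. We study how much of this regret can be avoided. Each arm redraws its mean from an unknown prior, and we compete with the Bayes-optimal policy that knows all priors and hazard rates. For arbitrary priors on $[0,1]$, a likelihood-based strategy has excess regret $\tilde{\mathcal O}(A\sqrt T)$ times a polynomial in the mean segment length. It needs no identifiability, gap or detectability condition, and the order $\sqrt T$ is optimal. For exponential-family priors, such as Beta priors, and hazard rates of a common order, the dependence on the segment length disappears. One policy then has excess regret $\tilde{\mathcal O}(\sqrt T)$ whatever the number of change-points, and without knowing it.

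**Keywords:** Non-stationary multi-armed bandits, Bayesian online change-point detection, empirical Bayes, restless bandits.

## 1. Introduction and related work

An agent facing a multi-armed bandit sees only the reward of the arm it pulls. If the means can change without notice, it has to keep revisiting arms that it believes to be bad. Alami (2022) studies Bernoulli arms that switch independently at arm-specific hazard rates. He combines Thompson sampling with a restarted Bayesian change-point detector and forced exploration, and states a regret of order $\sqrt{AK_TT}$.

In that model $K_T$ is proportional to $T$, so this guarantee is linear in the horizon. Its benchmark sees every change at once, which no policy can do. The bound therefore does not say whether an algorithm approaches the best reward that can actually be earned. This is the question we address.

**Passively adaptive policy** EXP3.S (Auer et al. (2002)) and the discounted and sliding-window versions of UCB (Garivier and Moulines (2011)) forget the past at a preset speed. Zhang (2026) obtains the $\tilde{\mathcal O}(\sqrt{AK_TT})$ guarantee of EXP3.S without knowing the number of switches.

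**Actively adaptive policy** Other methods restart when a test fires (Cao et al. (2019); Besson et al. (2022); Gerogiannis et al. (2026)). `ADSWITCH` (Auer et al. (2019)) is nearly minimax for unknown $K_T$. Mellor and Shapiro (2013) apply Thompson sampling to the change-point posterior of Adams and MacKay (2007), and Min and Russo (2023) bound the Bayesian regret of Thompson sampling in changing environments. On a given switching model, none of these guarantees excludes a linear loss relative to the best policy.

**Other non-stationary bandits in the literature** The best policy is a standard benchmark for restless bandits. When a pull reveals the state of a finite chain, $\tilde{\mathcal O}(\sqrt T)$ regret is achievable, with constants that depend on mixing (Ortner et al. (2012); Jung et al. (2019)). For finitely many hidden states, and under regularity conditions, Zhou et al. (2021) obtain $\tilde{\mathcal O}(T^{2/3})$ and Jiang et al. (2023) obtain $\tilde{\mathcal O}(\sqrt T)$ on average over a prior on models. Liu et al. (2022) treat episodic partially observed problems whose observations determine the law of the hidden state. In our problem the hidden state ranges over a continuum and an observation is one bit, so no finite window determines that law. Empirical Bayes estimation of change-point models, without control, goes back to Yao (1984).

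**Contributions and outline** We prove $\tilde{\mathcal O}(\sqrt T)$ regret against the Bayes-optimal policy for arbitrary unknown priors (Theorem 1). For regular priors and comparable hazard rates, the bound holds uniformly in those rates (Theorem 2 and Corollary 1). To our knowledge, both results are new.

Our strategy is optimistic maximum likelihood, as in Liu et al. (2022). The analysis rests on two new facts:

- Under any sampling policy, the prediction error of a candidate model is controlled by a residual of the change-point recursion. This residual is *linear* in the candidate's segment law, and it is small for every model that fits the data.
- For regular priors, knowing the current means is worth only about the square root of a segment length. This removes the mixing time from the bound.

Section 2 gives the model, Section 3 the strategy and Section 4 the results. Section 5 concludes, and the appendices contain the proofs.

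## 2. The piece-wise stationary multi-armed bandit problem

There are $A\ge2$ arms. In round $t$ the agent pulls an arm $A_t$ and sees only its reward $X_t=X_{A_t,t}$.

**Assumption 1** (Bernoulli rewards). *Given the means $(\mu_{a,t})$, the rewards $X_{a,t}\sim\mathcal B(\mu_{a,t})$ are independent.*

**Assumption 2** (Abrupt switching with unknown priors). *The arms are independent. Arm $a$ has a model $\theta_a=(\gamma_a,\pi_a)$, where $\pi_a$ is a law on $[0,1]$. In round 1, and independently with probability $\gamma_a$ in each later round, the arm* resets*: it draws a new mean from $\pi_a$. Otherwise its mean is unchanged. Resets are not observed.*

Alami (2022) leaves the new mean unspecified. We draw it from a prior, as Mellor and Shapiro (2013) do, but our priors are unknown. Changes may be arbitrarily small.

For an integer $\ell\ge1$, let $\Theta^{\rm all}_\ell$ be the set of all arm models with $\gamma\ge1/\ell$. The next assumption is not used in Theorem 1.

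**Assumption 3** (Regular priors). *Each prior has the form $\pi_\eta(dy)\propto e^{\eta\cdot\phi(y)}\nu(dy)$ with $\eta\in\mathcal K$. The following objects are known.*

- *$\nu$ is a law on $[0,1]$ with at least two support points.*
- *$\phi:[0,1]\to\mathbb R^d$ is continuous $\nu$-almost everywhere, and the coordinates of $\Phi=(1,\phi)$ are linearly independent modulo $\nu$-null sets.*
- *$\mathcal K$ is a compact convex subset of the interior of the natural parameter space.*

This covers Beta priors with shape parameters in a compact subset of $(0,\infty)^2$. It also covers priors on a known finite grid with weights bounded below. For $\kappa\ge1$, let $\Theta^{\rm reg}_\ell$ be the set of arm models with such a prior and $1/\ell\le\gamma\le\kappa/\ell$.

**Regret minimization against the best policy** Write $\mu^\star_t=\max_a\mu_{a,t}$ and $\Delta_t=\mu_t^\star-\mu_{A_t,t}\ge0$. For a model $\theta=(\theta_a)_a$ and a policy $\sigma$, let
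$$J_n(\theta,\sigma)=\mathbb E\sum_{t\le n}X_t,\qquad \mathcal R_n(\theta,\sigma)=\mathbb E\sum_{t\le n}\Delta_t .$$
A *Bayes-optimal* policy attains $V_n(\theta)=\max_\sigma J_n(\theta,\sigma)$, or equivalently $\mathcal R^\star_n(\theta)=\min_\sigma\mathcal R_n(\theta,\sigma)$. It may depend on $\theta$, but it receives only bandit feedback. We study the *excess regret*
$$\mathcal E_T=V_T(\theta)-J_T(\theta,\sigma)=\mathcal R_T(\theta,\sigma)-\mathcal R_T^\star(\theta).$$

## 3. The framework of empirical Bayes planning for bandit feedback

The strategy is given a class $\Theta\in\{\Theta_\ell^{\rm all},\Theta_\ell^{\rm reg}\}$ and a horizon $T\ge\max(A,\ell,6)$. We set
$$L=\lceil\ln T\rceil,\qquad W=5\ell L,\qquad B_k=kW,\qquad k_0=L^6 .$$

### 3.1. Subroutine bandit

Suitably tuned for $n$ rounds, EXP3.S has expected regret at most
$$C_0(1+s)\sqrt{An\ln(An)}\tag{1}$$
against every arm sequence with $s$ switches, on every fixed reward table (Auer et al. (2002), Theorem 8.1). Here $C_0$ is absolute and the tuning does not use $s$. We call `SAFE` the policy that restarts EXP3.S every $\ell$ rounds.

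### 3.2. The Bayesian online change-point likelihood

Let $h_t=(A_1,X_1,\dots,A_t,X_t)$, and let $h_{s:t}$ be its part from round $s$ to round $t$. Fix an arm and a model $\vartheta=(\gamma,\pi)$ for it. If the arm gave $u$ ones and $v$ zeros in $h_{s:t}$, put
$$M_\vartheta(s,t)=\gamma^{\mathbb I\{s>1\}}(1-\gamma)^{t-s}\int y^u(1-y)^v\,\pi(dy).$$
Splitting according to the last reset gives the recursion of Adams and MacKay (2007) for the likelihood of this arm's observations:
$$Z_\vartheta(h_0)=1,\qquad Z_\vartheta(h_t)=\sum_{s=1}^tZ_\vartheta(h_{s-1})\,M_\vartheta(s,t).\tag{2}$$
The probability of $h_t$ is the product of the $A$ likelihoods and the policy's action probabilities.

### 3.3. Application of the framework

Choose a finite net $\Theta_T\subset\Theta$ with two properties. Every model in $\Theta$ is within total variation $3T^{-3}$ of a net model, for the law of the arm's $T$ rewards. No net prior is the point mass at 0 or at 1, so all likelihoods are positive. Appendix A constructs such a net. Set $\beta=\ln(2AT|\Theta_T|)$.

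**Algorithm 1** Empirical Bayes planning (`EB-BANDIT`)

**Require:** $\Theta$, $\ell$, $T$. Let $N$ be the largest integer with $\sum_{k\le N}(W+B_k)\le T$.

**For** episodes $k=1,\dots,N$:

1. *Pause.* Play `SAFE` for $W$ rounds and discard these data.
2. If $k\le k_0$, set $\sigma_k=$ `SAFE` and go to step 5.
3. For each arm $a$, let $\mathcal C_{a,k}$ contain the models $\vartheta\in\Theta_T$ whose log-likelihood $\sum_{i<k}\ln Z_\vartheta(h^i)$ on that arm is within $\beta$ of the maximum.
4. Choose $\theta^k\in\prod_a\mathcal C_{a,k}$ maximizing $V_{B_k}$. Compute its Bayes-optimal policy $\sigma_k$ for $B_k$ rounds by backward induction.
5. Run $\sigma_k$ from an empty history for $B_k$ rounds, and record the history $h^k$.

Play `SAFE` in the remaining rounds.

## 4. Performance Analysis

We first treat arbitrary priors. We then remove the dependence on $\ell$ for regular priors, and finally the need to know $\ell$.

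**Theorem 1** (Arbitrary priors). *There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, for all priors and all hazard rates $\gamma_a\ge1/\ell$,* `EB-BANDIT` *with $\Theta^{\rm all}_\ell$ satisfies*
$$\mathcal E_T\le C\,A\,\ell^{9/2}\sqrt T\,\ln^8T .$$

**Remark 1.** With $\ell=\lceil\ln T\rceil$, the strategy uses no information about the environment. Its excess regret is then $\mathcal O(A\sqrt T\ln^{13}T)$ on every fixed instance with positive hazard rates.

**Theorem 2** (No dependence on the number of change-points). *Under Assumptions 1–3, if every arm is in $\Theta^{\rm reg}_\ell$, then* `EB-BANDIT` *with this class satisfies*
$$\mathcal E_T\le C\sqrt T\,\ln^7T .$$
*The constant $C$ depends only on $(A,\kappa,\nu,\phi,\mathcal K)$, and not on $\ell$.*

**Corollary 1** (Unknown number of change-points). *Under Assumptions 1–3, there is a policy depending only on $(T,A,\kappa,\nu,\phi,\mathcal K)$ such that*
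$$\mathcal R_T\le\mathcal R^\star_T(\theta)+C\sqrt T\,\ln^7T$$
*whenever $\max_a\gamma_a\le\min\{1/2,\ \kappa\min_a\gamma_a\}$. The constant has the same dependence as in Theorem 2.*

**Proposition 1** (Lower bounds). *(i) Every policy has $\mathcal E_T\ge c\sqrt{AT}$ on some instance of Theorem 1, where $c>0$ is absolute.*

*(ii) In the setting of Theorem 2, suppose that $\nu$ has at least three support points and all $\gamma_a\le1/2$. Then $\mathcal R^\star_T(\theta)\ge cT/\sqrt\ell$ on every instance, where $c>0$ depends only on $(A,\kappa,\nu,\phi,\mathcal K)$.*

**Discussion 1** (Optimality). By (i), Theorem 1 has the optimal order in $T$ up to logarithms. In the setting of (ii), the expected number $K$ of resets is of order $T/\ell$, so Theorem 2 gives
$$\mathcal R_T\le\Big(1+\frac{C\ln^7T}{\sqrt K}\Big)\,\mathcal R^\star_T(\theta).$$
The factor $\sqrt K$ in the usual bounds is thus entirely the cost of not seeing the changes. Learning the model adds only $\tilde{\mathcal O}(\sqrt T)$, the order of a single stationary bandit.

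**Discussion 2** (Limitations). These results are statistical. Step 4 uses exact planning and a search over a net, and we do not claim that it is efficient. The constant in Theorem 2 may be exponential in $A$ and $\kappa$. The power of $\ell$ in Theorem 1 has not been optimized.

## 5. Conclusion and Future Works

In the hazard-rate model, a learner can match the best implementable policy up to $\tilde{\mathcal O}(\sqrt T)$ without any assumption on the priors. For regular priors and comparable rates, this cost does not grow with the number of changes. We do not know whether the same uniformity holds for arbitrary priors, or for rates of very different orders. Replacing exact planning with an efficient method is also open.

## Appendix A. Preliminaries

The positive constants $c,C$ may change from line to line. They are absolute, except that in statements about regular priors they may depend on $(A,\kappa,\nu,\phi,\mathcal K)$. We use
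$$(1-\gamma)^W\le T^{-5},\qquad N\le\sqrt{2T/W},\qquad B_N\le\sqrt{2TW}.$$
`SAFE` is played in at most $Ck_0\sqrt{TW}$ rounds.

**The net.** Let $m_j(\pi)=\binom Wj\int y^j(1-y)^{W-j}\pi(dy)$ for $0\le j\le W$. These numbers determine the law of any $W$ rewards from one segment.

Suppose two arm models have $\gamma$ within $T^{-4}$ and every $m_j$ within $T^{-4}/(W+1)$. Couple their reset times, and then their rewards on each segment. Segments longer than $W$ occur with probability at most $T^{-4}$, so the coupling fails with probability at most $3T^{-3}$.

Discretizing $(\gamma,m_0,\dots,m_W)$ gives $\beta\le CWL$ for $\Theta^{\rm all}_\ell$. The two excluded point masses are limits of other priors. Discretizing $(\gamma,\eta)$ gives $\beta\le CL$ for $\Theta^{\rm reg}_\ell$. Replacing the true arm models by net models changes $V_T-J_T$ by at most $6/T$. We therefore assume $\theta_a\in\Theta_T$ for all $a$.

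**Independent episodes.** With probability at least $1-T^{-3}$, every arm resets in every pause. Forcing a reset whenever this fails makes the episodes independent fresh copies of the model. The data from pauses are discarded, so we analyze the episodes in this environment, at an additive cost of at most 1.

**Decomposition.** Let $\underline{\mathcal R}_n$ be the least regret over $n$ rounds of an *informed* policy, which is told the initial means. Set $\underline{\mathcal R}_n=0$ for $n\le0$. The means form a stationary Markov chain, so every policy has regret at least $\underline{\mathcal R}_n$ on any $n$ consecutive rounds. Hence $\mathcal R_T^\star\ge\sum_k\underline{\mathcal R}_{B_k}$.

Put $g_k=\mathcal R_{B_k}(\theta,\sigma_k)-\mathcal R^\star_{B_k}(\theta)$, and let $\mathcal R^{\rm safe}$ be the regret in the `SAFE` rounds. Then
$$\mathcal E_T\le\mathcal R^{\rm safe}+\mathbb E\sum_{k_0<k\le N}g_k+\sum_{k\le N}\big(\mathcal R^\star_{B_k}-\underline{\mathcal R}_{B_k}\big)+C.\tag{3}$$

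**Lemma 1.** *Let $V_n(\theta;b)$ be the optimal value when the initial means have law $b$. For $n\le T$, we have $|V_n(\theta;b)-V_n(\theta)|\le W+1$. In particular, $\mathcal R_n^\star-\underline{\mathcal R}_n\le W+1$.*

*Proof.* We may assume $n>W$. Starting from $b$, play arbitrarily for $W$ rounds and forget the observations. The means are now within total variation $AT^{-5}$ of their stationary law. So $V_n(\theta;b)\ge V_{n-W}(\theta)-1\ge V_n(\theta)-W-1$.

Conversely, in the stationary environment, draw fictitious means from $b$ and a fictitious next reset time for each arm. Run the optimal policy for $b$. Give it simulated rewards of an arm before that arm's fictitious reset, and real rewards afterwards. It then faces exactly the model started from $b$. Except with probability $AT^{-5}$, all its rewards after round $W$ are real. ∎

We write $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$. Let $H_{a,i}(\vartheta)$ be the distance between two laws of $h^i$ under $\sigma_i$: the true one, and the one in which $\theta_a$ is replaced by $\vartheta$.

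**Lemma 2.** *With probability at least $1-1/T$, for all $a$ and $k$, we have $\theta_a\in\mathcal C_{a,k}$ and $\sum_{i<k}H^2_{a,i}(\vartheta)\le3\beta$ for every $\vartheta\in\mathcal C_{a,k}$.*

*Proof.* The likelihood ratio of episode $i$ is $\Lambda_i=Z_\vartheta(h^i)/Z_{\theta_a}(h^i)$. Both $\prod_i\Lambda_i$ and $\prod_i\sqrt{\Lambda_i}\,e^{H^2_{a,i}(\vartheta)/2}$ are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-1/T$ both stay below $e^\beta$ for all $a$ and $\vartheta$. The first bound gives $\theta_a\in\mathcal C_{a,k}$. For $\vartheta\in\mathcal C_{a,k}$ we have $\sum_{i<k}\ln\Lambda_i\ge-\beta$, and the second bound gives the claim. ∎

The complement of this event contributes at most 1 to (3). We bound the $g_k$ on the event.

## Appendix B. The renewal residual

Fix an arm $a$, a net model $\vartheta'=(\gamma',\pi')$ and a policy $\sigma$ for $B\le T$ rounds. Unprimed objects refer to the true model. Primed objects refer to the model in which only $\theta_a$ is replaced by $\vartheta'$.

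Write $P(h_t)=\omega(h_t)Z(h_t)$ and $P'(h_t)=\omega(h_t)Z'(h_t)$, where $\omega$ collects the policy and the other arms. For a function $Q$ of $h_t$, put $\|Q\|=\sum_{h_t}\omega(h_t)|Q(h_t)|$. Define
$$D_t=\sum_{s=1}^tZ(h_{s-1})\big(M'(s,t)-M(s,t)\big),\qquad \mathcal D=\sum_{t\le B}\|D_t\| .$$
Thus $D_t$ is the error made by using the candidate for the last segment only. Since $\omega D_t$ is a difference of two probability distributions, $\mathcal D\le2B$.

Let $p_t$ and $p'_t$ be the two predictive probabilities of $X_{a,t}=1$ given $h_{t-1}$. Let $H=H(P,P')$ for the laws of $h_B$.

**Lemma 3.** *(a) $\ \sum_{t\le B}\mathbb E\big[\mathbb I\{A_t=a\}\,|p_t-p'_t|\big]\le3\sqrt L\,\mathcal D$.*

*(b) $\ \mathcal D\le6\sqrt{WB}\,H+12BH^2+2BT^{-5}$.*

*Proof of (a).* Let $Z'(h_{s+1:t})$ be the likelihood of $h_{s+1:t}$ for an arm started afresh in round $s+1$. It equals 1 if $s=t$. Subtracting the two recursions (2) gives
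$$(Z'-Z)(h_t)=D_t+\sum_{s=2}^t(Z'-Z)(h_{s-1})M'(s,t).$$
By induction on $t$, using (2) for the fresh starts,
$$(Z'-Z)(h_t)=D_t+\gamma'\sum_{s<t}D_s\,Z'(h_{s+1:t}).\tag{4}$$
Put $q_t=Z'(h_t)/Z'(h_{t-1})$, $q_{s,t}=Z'(h_{s+1:t})/Z'(h_{s+1:t-1})$ and $D_0=0$. From (4) at time $t$, subtract $q_t$ times (4) at time $t-1$:
$$q_tZ(h_{t-1})-Z(h_t)=D_t-(1-\gamma')q_tD_{t-1}+\gamma'\sum_{s<t}D_sZ'(h_{s+1:t-1})(q_{s,t}-q_t).$$
The left side has norm $2\mathbb E[\mathbb I\{A_t=a\}|p_t-p'_t|]$. The first two terms on the right have total norm at most $\|D_t\|+\|D_{t-1}\|$.

For the term indexed by $s$, fix $h_s$. The weights $Z'(h_{s+1:t-1})\,\omega(h_{t-1})/\omega(h_s)$ are the law of the continuation in which arm $a$ starts afresh with model $\vartheta'$. Under this law, $q_{s,t}$ comes from the correct filter, started at $\pi'$. The quantity $q_t$ comes from a filter with the same dynamics, started at a law that is at least $\gamma'\pi'$.

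The Kullback–Leibler divergence of the first filter from the second is initially at most $\ln(1/\gamma')\le L$. It contracts as in Boyen and Koller (1998). A Bayes update does not increase its expectation, by the chain rule. The prediction step $b\mapsto(1-\gamma')b+\gamma'\pi'$ multiplies it by at most $1-\gamma'$, by convexity. Pinsker's inequality therefore bounds the norm of this term by
$$\gamma'\,\|D_s\|\sqrt{2L}\,(1-\gamma')^{(t-s-1)/2}.$$
Now sum over $t$ and use $\gamma'\sum_{n\ge0}(1-\gamma')^{n/2}\le2$. The left side of (a) is at most $(1+\sqrt{2L})\mathcal D$.

*Proof of (b).* The ratio $Y_t=Z(h_t)/Z'(h_t)$ is a mean-one martingale under $P'$. Let $\tau_t$ be the last reset of arm $a$ up to round $t$. By (2),
$$D_t=\sum_s(Y_{s-1}-Y_t)Z'(h_{s-1})M'(s,t),\qquad\text{so}\qquad\|D_t\|\le\mathbb E'|Y_{\tau_t-1}-Y_t| .$$
Put $t^-=\max(t-W,0)$. The event $\{\tau_t=s\}$ is independent of $h_{s-1}$. For $s>t^-$, the martingale property gives $\mathbb E'|Y_{s-1}-Y_{t^-}|\le\mathbb E'|Y_t-Y_{t^-}|$.

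The event $\{\tau_t\le t^-\}$ has probability at most $T^{-5}$ and is independent of everything up to round $t^-$. Conditionally on it, both $Y_{\tau_t-1}$ and $Y_{t^-}$ have mean one. The triangle inequality through $Y_{t^-}$ gives
$$\|D_t\|\le2\,\mathbb E'|Y_t-Y_{t^-}|+2T^{-5}.$$

Write $Y_B-1=f+g$ with $f=(Y_B-1)\mathbb I\{Y_B\le4\}$. Factoring $y-1=(\sqrt y-1)(\sqrt y+1)$ gives $\mathbb E'f^2\le9H^2$ and $\mathbb E'|g|\le3H^2$. Let $f_t$ and $g_t$ be their conditional expectations given $h_t$.

Martingale increments are orthogonal, so $\sum_t\mathbb E'(f_t-f_{t^-})^2\le9WH^2$. Hence $\sum_t\mathbb E'|f_t-f_{t^-}|\le3\sqrt{WB}\,H$. Also $\sum_t\mathbb E'|g_t-g_{t^-}|\le6BH^2$. This proves (b). ∎

Let $\mathcal D_{a,i}(\vartheta)$ be the residual for the policy $\sigma_i$ and the horizon $B_i$. Lemma 2, Lemma 3(b) and Cauchy–Schwarz give
$$\sum_{i<k}\mathcal D_{a,i}(\vartheta)\le C\beta B_k\qquad\text{for all }\vartheta\in\mathcal C_{a,k}.\tag{5}$$

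## Appendix C. Proof of Theorem 1

The next lemma is a form of the $\ell_1$ pigeonhole argument of Liu et al. (2022).

**Lemma 4.** *Let $R\ge2$, $n\le R$ and $1\le b\le R$. Let $S_1,\dots,S_n$ be seminorms on $\mathbb R^m$ with $S_i(v)\le R|v|$, and let $|v_k|\le R$. If $S_k(v_k)\le b$ and $\sum_{i<k}S_i(v_k)\le b$ for every $k$, then $\sum_kS_k(v_k)\le Cmb\ln^2R$.*

*Proof.* Choose vectors $f_i$ with $f_i\cdot v_i=S_i(v_i)$ and $|f_i\cdot v|\le S_i(v)$ for all $v$. The terms that are at most $1/R$ contribute at most 1. The others fall into $\mathcal O(\ln R)$ dyadic ranges $(u,2u]$ with $1/(2R)\le u\le b$.

Fix a range and assign its indices, in order, to $\lceil b/u\rceil$ groups. Put $k$ in a group whose current members satisfy $\sum_i|f_i\cdot v_k|\le u$. Such a group exists by hypothesis. Its matrix $\Sigma=(u/R)^2I+\sum_if_if_i^\top$ satisfies $v_k^\top\Sigma v_k\le2u^2$.

Since $f_k\cdot v_k>u$, Cauchy–Schwarz gives $f_k^\top\Sigma^{-1}f_k>1/2$. Adding $k$ thus multiplies $\det\Sigma$ by at least $3/2$. The determinant grows in total by at most $(1+nR^4/u^2)^m$, so each group has $\mathcal O(m\ln R)$ members. The range therefore contributes $\mathcal O(mb\ln R)$. ∎

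**One episode.** Fix $k>k_0$. Let $U_t$ be the optimal remaining reward under $\theta^k$, given $h_t$. Under $\theta^k$, the conditional mean of $X_t+U_t$ equals $U_{t-1}$ along every history of $\sigma_k$. By Lemma 1, the two values of $X_t+U_t$ that can follow $h_{t-1}$ differ by at most $2W+3$. Optimism, telescoping and Lemma 3(a) give
$$g_k\le V_{B_k}(\theta^k)-J_{B_k}(\theta,\sigma_k)=\sum_t\mathbb E_\theta[U_{t-1}-X_t-U_t]\le CW\sqrt L\sum_a\mathcal D_{a,k}(\theta^k_a).\tag{6}$$

**Linear structure.** Let $\psi(\vartheta)=\big((1-\gamma)^nm_j(\pi)\big)_{0\le n,j\le W}$. For $t-s<W$, the weight $M_\vartheta(s,t)$ is linear in $\psi(\vartheta)$. Indeed, $\gamma(1-\gamma)^n=(1-\gamma)^n-(1-\gamma)^{n+1}$. The integral in $M_\vartheta$ equals $\sum_jm_j(\pi)Q_j$, where $Q_j$ is the probability of the observed word when sampling without replacement from $j$ ones and $W-j$ zeros.

Deleting the terms with $t-s\ge W$ changes $\|D_t\|$ by at most $2T^{-5}$. Hence $\mathcal D_{a,i}(\vartheta)$ is within $2B_iT^{-5}$ of $S_i(\psi(\vartheta)-\psi(\theta_a))$, for a seminorm $S_i$ on $\mathbb R^{(W+1)^2}$. Each coordinate occurs for at most two values of $s$ in each $D_t$, so $S_i(v)\le2T\|v\|_1$.

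**Summation.** By (5), Lemma 4 applies to the episodes $k>k_0$ with $v_k=\psi(\theta_a^k)-\psi(\theta_a)$, $b=C\beta\sqrt{TW}$ and $R=T^C$. It gives
$$\sum_k\mathcal D_{a,k}(\theta_a^k)\le CW^2L^2\beta\sqrt{TW}.$$
In (3), the first term is at most $CL^6\sqrt{TW}$ and the third is at most $N(W+1)$. Together with (6), this yields, for either class,
$$\mathcal E_T\le CAW^3L^{5/2}\beta\sqrt{TW}.\tag{7}$$
Substituting $\beta\le CWL$ and $W=5\ell L$ proves Theorem 1. ∎

## Appendix D. Proof of Theorem 2

Here $\beta\le CL$. If $\ell$ is below any fixed constant $\ell_0$, then (7) already proves the theorem. We therefore assume $\ell\ge\ell_0$, with $\ell_0\ge2\kappa$ sufficiently large. Since $T\ge\ell$, the number $L$ is also large.

By (1), `SAFE` has regret at most $\rho\ell$ in each block of $\ell$ rounds, from any initial means, where
$$\rho=C_0(1+A\kappa)\sqrt{A\ln(A\ell)/\ell}.$$
Thus $\rho$ is small and $\rho\sqrt W\le CL$.

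Let $\mathcal H_t$ contain all resets, means, actions and rewards through round $t$. We use two facts.

- **(F1)** $\underline{\mathcal R}_n\le\underline{\mathcal R}_{n+j}\le\underline{\mathcal R}_n+\rho(j+\ell)$. For the upper bound, finish with `SAFE`.
- **(F2)** For $n\le T$, any policy has conditional regret at least $\underline{\mathcal R}_{n-W}-1$ in the next $n$ rounds, given $\mathcal H_t$. Indeed, after $W$ rounds the conditional law of the means dominates $1-AT^{-5}$ times the stationary law. From then on the policy cannot beat an informed one.

### D.1. The value of knowing the means

The next lemma improves the bound $W+1$ of Lemma 1 to $\tilde{\mathcal O}(\sqrt\ell)$.

**Lemma 5.** *For $n\le T$, we have $\mathcal R^\star_n\le\underline{\mathcal R}_n+C\rho W$.*

*Proof.* Let $\underline\sigma$ be an optimal informed policy for $n+\ell$ rounds, and let $P$ be the law of its run. Put $r=\underline{\mathcal R}_{n-W}-1$ and $m=\underline{\mathcal R}_{n+\ell}-r$. By (F1), $m\le C\rho W$. By (F2), the regret of $\underline\sigma$ in its first $\ell$ rounds is at most $m$.

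*A simulation.* An uninformed agent draws fictitious means from the priors and reveals them to $\underline\sigma$. For each arm it also draws a fictitious next reset time $\xi_a$, with hazard rate $\gamma_a$. Let $\xi=\max_a\xi_a$. Suppose $\underline\sigma$ selects arm $a$ in simulated round $t$.

- If $t<\xi_a$, the agent simulates the reward and *uses no real round*.
- If $t\ge\xi_a$, the agent pulls arm $a$ in its next real round and passes on the reward.

For $t\ge\xi_a$, define the simulated mean of arm $a$ as its real mean in the next unused real round. At $t=\xi_a$ this is a fresh draw from $\pi_a$, because the real arm has not yet been used.

Let $\tilde P$ be the law of the simulated run. It has the same transitions as $P$, with one exception: an arm with $\xi_a\le t$ cannot reset after a simulated round $t$ that uses no real round. From round $\xi$ on, every round is real. On $\mathcal H_{\xi\wedge\ell}$ we therefore have
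$$d\tilde P/dP\le(1-\kappa/\ell)^{-A\ell}\le e^{2A\kappa}.\tag{8}$$

*Success has constant probability.* The simulation *succeeds* if $\xi\le\ell$ and at most $n_0$ real rounds are used before simulated round $\xi$. Choose $x<x'$ such that every prior in the class gives mass at least $c$ to both $[0,x]$ and $[x',1]$. With probability at least some $c_1>0$, the following three independent events occur:

- the fictitious mean of arm 1 is at least $x'$;
- $\xi=\xi_1\le\ell$;
- the real means of the other arms stay at most $x$ for $\ell$ rounds.

In that case, each real pull before round $\xi$ has simulated regret at least $x'-x$. By (8), the expected simulated regret up to $\xi\wedge\ell$ is at most $Cm$. By Markov's inequality, some $n_0\le C\rho W$ gives a success probability $p\ge c_1/2$.

*The resulting policy.* On success, the agent follows $\underline\sigma$ to the end. At least $n$ simulated rounds remain. The variable
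$$Y=\mathbb E_P\Big[\sum_{t>\xi\wedge\ell}\Delta_t\,\Big|\,\mathcal H_{\xi\wedge\ell}\Big]-r$$
is nonnegative by (F2), and $\mathbb E_PY\le m$. By (8), the rounds after a success contribute at most $pr+Cm$ to the expected regret.

The agent gives up at once if $\xi>\ell$, and otherwise as soon as it would exceed $n_0$ real rounds before $\xi$. It then plays `SAFE` for $W$ rounds, forgets everything and starts a Bayes-optimal policy. Regret is nonnegative, so stopping after $n$ real rounds can only reduce it. Hence
$$\mathcal R_n^\star\le n_0+1+p\,\underline{\mathcal R}_n+Cm+(1-p)(\rho W+\mathcal R^\star_n+1).$$
Rearranging proves the lemma. ∎

### D.2. Stability of the Bayes-optimal policy

Parametrize an arm model by the vector $w\in\mathbb R^{d+1}$ for which $\ell\gamma\,d\pi/d\nu=e^{w\cdot\Phi}$. These vectors lie in a bounded set, and $|\eta-\eta'|+\ell|\gamma-\gamma'|\le C|w-w'|$. Assumption 3 also gives $\int e^{c|\phi|}d\pi\le C$, uniformly over the class.

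**Lemma 6.** *Let $\theta,\theta'$ have all their arms in $\Theta^{\rm reg}_\ell$, and let $\ell\le B\le T$. Suppose that $\delta=\max_a|w_a-w'_a|\le c\sqrt{\ell/B}/L$. If $\sigma$ is Bayes-optimal for $\theta$ over $B$ rounds, then*
$$\mathcal R_B(\theta',\sigma)\le\mathcal R^\star_B(\theta)+CL^2\delta\rho B .$$

*Proof.* All expectations and norms are under $\theta$. Split the rounds into $\lceil B/\ell\rceil$ blocks of length $\ell$, the last possibly shorter. Let $\lambda_j$ be the log-likelihood ratio of $\theta'$ to $\theta$ for the resets and new means in block $j$. It is independent of the earlier blocks, and $\mathbb Ee^{\lambda_j}=1$.

We have $|\lambda_j|\le C\delta G_j$, where $G_j=1+\sum(1+|\phi(y)|)$ and the sum runs over the means $y$ drawn in the block. Since $\gamma_a\ell\le\kappa$, we have $\mathbb Ee^{cG_j}\le C$. As $L\delta$ is small,
$$\|e^{\lambda_j}-1\|_L\le\|\lambda_j\|_{2L}\,\|e^{|\lambda_j|}\|_{2L}\le CL\delta,$$
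$$\mathbb Ee^{L\lambda_j}\le1+\mathbb E\big[L^2\lambda_j^2e^{L|\lambda_j|}\big]\le1+CL^2\delta^2 .$$
The second line uses $\mathbb E\lambda_j\le0$. Put $\Lambda_j=e^{\lambda_1+\dots+\lambda_j}$. Independence and the condition on $\delta$ give $\|\Lambda_{j-1}\|_L\le C$, and so $\|\Lambda_j-\Lambda_{j-1}\|_L\le CL\delta$.

Let $F_j=\sum_{(j-1)\ell<t\le B}\Delta_t$ and
$$U_j=\mathbb E[F_j\mid\mathcal H_{j\ell\wedge B}]-\big(\underline{\mathcal R}_{B-j\ell-W}-1\big).$$
By (F2), $0\le U_j\le T+1$. The optimal policy could have forgotten its past at the start of block $j$, so $\mathbb EF_j\le\mathcal R^\star_{B-(j-1)\ell}$. Lemma 5 and (F1) then give $\mathbb EU_j\le C\rho W$. Since $\rho W\ge1$,
$$\|U_j\|_{L/(L-1)}\le(T+1)^{1/L}(\mathbb EU_j)^{1-1/L}\le C\rho W .$$
The increment $\Lambda_j-\Lambda_{j-1}$ has mean zero given the earlier blocks. Therefore
$$\mathcal R_B(\theta',\sigma)-\mathcal R_B(\theta,\sigma)=\sum_j\mathbb E\big[(\Lambda_j-\Lambda_{j-1})U_j\big].$$
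By Hölder's inequality, this is at most $C(B/\ell)\,L\delta\,\rho W\le CL^2\delta\rho B$. ∎

### D.3. A policy with small regret identifies the model

**Lemma 7.** *There is a constant $\varepsilon_0>0$ with the following property. If $B\ge2\ell$ and $\mathcal R_B(\theta,\sigma)\le\varepsilon_0B$, then the residual of any arm $a$ and any candidate $w'$ satisfies $\mathcal D\ge cB\,|w'-w_a|$.*

*Proof.* Let $\delta=|w'-w_a|$, and let $r_t$ be the likelihood ratio of the candidate to the true model for the pair $(\tau_t,\mu_{a,t})$. By definition, $D_t/Z(h_t)=\mathbb E[r_t-1\mid h_t]$. For every event $E$ determined by $h_t$, it follows that
$$\|D_t\|\ge\big|\mathbb E[(r_t-1)\mathbb I_E]\big|.\tag{9}$$

*Small events contribute little.* We have $|\ln r_t|\le C\delta G$, where $G=1+|\phi(\mu_{a,t})|+(t-\tau_t)/\ell$. The variable $G$ has a bounded exponential moment under both models. Use $|r-1|\le(1+r)|\ln r|$ and split according to whether $G>g$. For every $g$ and every event $F$,
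$$\mathbb E\big[|r_t-1|\mathbb I_F\big]\le\delta\big(Ce^{-cg}+C_g\,\mathbb P(F)\big).\tag{10}$$

*An event on which $r_t-1$ has a fixed sign.* Fix $d+1$ support points of $\nu$ at which $\phi$ is continuous and whose vectors $\Phi$ form a basis. One of them, say $y$, satisfies $|(w'-w_a)\cdot\Phi(y)|\ge c\delta$. Fix another support point $z$, taking $z<y$ unless $y$ is the smallest support point. When $\tau_t>1$,
$$\ln r_t=(w'-w_a)\cdot\Phi(\mu_{a,t})+(t-\tau_t)\ln\frac{1-\gamma'}{1-\gamma_a}.$$
Choose a small constant $\epsilon<|y-z|/7$. For $t>\ell$, put $t'=t-\lfloor\epsilon\ell\rfloor$. On the event
$$\Gamma_t=\{|\mu_{a,t}-y|\le3\epsilon,\ \tau_t>t'\},$$
the variable $r_t-1$ has a fixed sign and absolute value at least $c\delta$.

*Observing this event.* Let $\hat\mu_u$ be the average reward in the $k$ rounds ending at $u$, where $k\le\ell/2$ is a constant chosen below. Call round $u$ *accurate* if $\hat\mu_u$ is within $\epsilon$ of both $\mu^\star_u$ and $\mu_{A_u,u}$. Define two events.

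- $E_t$: we have $|\hat\mu_{t'}-z|\le2\epsilon$ and $|\hat\mu_t-y|\le2\epsilon$. In addition, arm $a$ is pulled in round $t$ if $y>z$, and in round $t'$ if $y<z$.
- $F_t$: the mean of arm $a$ is within $\epsilon$ of $z$ at $t'$ and within $\epsilon$ of $y$ at $t$. At both times, all other means are within $\epsilon$ of $\min(y,z)$.

The event $E_t$ is determined by $h_t$, and $\mathbb P(F_t)\ge c$. Suppose $t$ and $t'$ are accurate. Then $F_t$ implies $E_t$, because only arm $a$ has a mean near $\max(y,z)$ at the relevant round. Moreover, $E_t$ implies $\Gamma_t$:

- if $y>z$, then $\mu_{a,t'}\le\mu^\star_{t'}\le z+3\epsilon$ and $|\mu_{a,t}-y|\le3\epsilon$;
- if $y<z$, then $\mu_{a,t'}\ge z-3\epsilon$ and $y\le\mu_{a,t}\le\mu^\star_t\le y+3\epsilon$.

In both cases the arm has reset after $t'$. Let $\alpha_t$ be the probability that $t$ or $t'$ is inaccurate. Then $\mathbb P(E_t\cap\Gamma_t)\ge c-\alpha_t$ and $\mathbb P(E_t\setminus\Gamma_t)\le\alpha_t$. With $g$ a large constant, (9) and (10) give
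$$\|D_t\|\ge\delta(c_2-C_2\alpha_t),$$
where $c_2$ and $C_2$ do not depend on $k$.

*Most rounds are accurate.* Accounting for reward noise, resets and suboptimal pulls,
$$\mathbb E|\hat\mu_u-\mu^\star_u|\le k^{-1/2}+\frac{A\kappa k}\ell+\frac1k\sum_{u-k<v\le u}\mathbb E\Delta_v .$$
Markov's inequality gives
$$\sum_{\ell<t\le B}\alpha_t\le\frac{2B}\epsilon\Big(k^{-1/2}+\frac{A\kappa k}\ell+2\varepsilon_0\Big).$$
Choose $k$ large, then $\ell_0$ large and $\varepsilon_0$ small, so that this is at most $c_2B/(4C_2)$. Summing over the at least $B/2$ rounds $t>\ell$ gives $\mathcal D\ge c_2\delta B/4$. ∎

### D.4. Conclusion of the proof

Take $\ell_0$ so large that $2\rho\le\varepsilon_0$. We show by induction that $\mathcal R_{B_k}(\theta,\sigma_k)\le2\rho B_k$. For $k\le k_0$ this is the guarantee of `SAFE`.

Let $k>k_0$, and let $\delta_k$ be the distance between $\theta$ and $\theta^k$, measured as in Lemma 6. Lemma 7 applies to all earlier episodes. With (5), it gives $c\delta_k\sum_{i<k}B_i\le C\beta B_k$, and hence
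$$\delta_k\le CL/k .$$
Since $k>L^6$ and $L$ is large, the condition of Lemma 6 holds with $B=B_k$. Applying that lemma in both directions,
$$\mathcal R_{B_k}(\theta,\sigma_k)\le\mathcal R^\star_{B_k}(\theta^k)+CL^3\rho W\le\mathcal R^\star_{B_k}(\theta)+2CL^3\rho W .$$
So $g_k\le CL^3\rho W\le\rho B_k$. As $\mathcal R^\star_{B_k}(\theta)\le\rho B_k$, the induction is complete.

By this bound and Lemma 5, the two sums in (3) total at most $CNL^3\rho W\le CL^4\sqrt T$. Finally, $\mathcal R^{\rm safe}\le C\rho k_0\sqrt{TW}\le CL^7\sqrt T$. ∎

## Appendix E. Proofs of Corollary 1 and Proposition 1

**Corollary 1.** We first estimate the order of $\gamma_1$. Let $v_0\in(0,1]$ be a lower bound on the variances of the priors in the family.

Run stages indexed by $n=1,2,4,\dots$. Stage $n$ consists of $\lceil CL\rceil$ periods of $4n$ rounds. In each period, pull arm 1 in rounds $2n-1$, $2n$, $4n-1$ and $4n$, obtaining $Y_1,\dots,Y_4$, and record $(Y_1-Y_3)(Y_2-Y_4)$. One copy of EXP3.S plays the other rounds of the stage. Stop after the first stage whose recorded average is at least $v_0/2$.

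If the mean of arm 1 is constant during a period, the statistic has mean zero. If the arm resets before each of the two pairs, the pairs are independent and stationary, and the mean is $2(1-\gamma_1)\mathrm{Var}(\pi_1)\ge v_0$. The conditional mean given the past therefore lies between $v_0-4e^{-n\gamma_1}$ and $4n\gamma_1$.

By Azuma's inequality, with probability at least $1-1/T$, every stage that starts has $n\gamma_1\le C$, and the stopping stage, if any, has $n\gamma_1\ge c$. A stage with $n\gamma_1\le C$ contains $\mathcal O(L)$ resets in expectation. By (1), the stages have total regret $\mathcal O(L^{5/2}\sqrt T)$.

After stopping, set $\ell=\lceil\kappa n/c\rceil\le CT$. All hazard rates then lie in $[1/\ell,\kappa'/\ell]$ for a known constant $\kappa'$. Play `SAFE` for $W$ rounds, after which the environment is a fresh copy except with probability $AT^{-5}$.

If $T'\ge\max(A,\ell,6)$ rounds remain, run `EB-BANDIT` with $\kappa'$. By Theorem 2, its regret is at most $\mathcal R^\star_{T'}+CL^7\sqrt T$, and $\mathcal R^\star_{T'}\le\mathcal R^\star_T$. Otherwise, finish with `SAFE`. The additional `SAFE` rounds cost $\mathcal O(\rho W)=\mathcal O(L^{3/2}\sqrt T)$. ∎

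**Proposition 1.** (i) Point-mass priors give every stationary Bernoulli bandit, and for these $\mathcal R^\star_T=0$. The claim is the stochastic lower bound proved for Theorem 5.1 of Auer et al. (2002).

(ii) We adapt the hidden-change argument of Garivier and Moulines (2011). Fix support points $x<y<z$ with small separated neighborhoods, and let $n=\lceil\sqrt\ell\rceil$. Consider a window of $2n$ rounds. With probability at least $c$, in its first round arm 1 is near $y$ and all other arms are near $x$. Condition on such means and on the past.

With probability at least $c$, no further reset occurs in the window. Let $p$ be the probability that the policy then pulls some arm other than arm 1. This case contributes at least $cp$ to the regret.

With probability at least $cn/\ell$, the only reset moves arm 2 near $z$, in one of the rounds $2,\dots,n+1$. The policy then pulls only arm 1 with the same probability $1-p$, and loses at least $cn$. This case contributes at least $c(1-p)n^2/\ell$.

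Each of the $\lfloor T/(2n)\rfloor$ windows therefore has expected regret at least $c$. ∎
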